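# Limits of valid causal inference with unobserved confounding and black-box nuisance estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moosavi, Gorbach and de Luna (2024) obtained uniformly valid inference on a mean potential outcome in a probit sensitivity model, provided that the confounding correlation $\rho$ tends to zero fast enough. We study how far this can be improved under strong overlap, when the fitted outcome regression and probit index are known only to have root mean squared errors at most $\delta_m$ and $\delta_g$. For a given $\rho\to0$, valid intervals of length $O(n^{-1/2})$ exist if and only if $\delta_m\delta_g+|\rho|(\delta_m^2+\delta_g^2)=O(n^{-1/2})$. We also bound, from above and below, the length of the best uncertainty interval for any range of $\rho$ within $[-1/2,1/2]$. If the fitted propensity score is constant, the usual union of intervals has the optimal order. If it varies enough and $\delta_g\le\delta_m+n^{-1/4}$, no range is needed, and the minimax length over all $\rho\in[-1,1]$ has order $n^{-1/6}+\delta_m^{2/3}$.

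*Keywords*: Double robustness; Minimax lower bound; Sensitivity analysis; Uncertainty interval.

## 1 Introduction

Observational studies face two sources of bias at once. Some confounders may be unmeasured, and the measured ones must be adjusted for with imperfectly fitted models. If all confounders are measured, augmented inverse probability weighting (AIPW) gives root-$n$ inference when the product of the two nuisance errors is $o(n^{-1/2})$ (Farrell, 2015; Chernozhukov et al., 2018).

Moosavi, Gorbach and de Luna (2024), henceforth MGL, extend this result to a selection model in which a correlation $\rho$ measures unobserved confounding (Heckman, 1979; Copas and Li, 1997; Genbäck and de Luna, 2019). Their strongest result, Theorem 5, requires that $\rho\to0$ and that $\sqrt n\rho$ times each nuisance error vanish. They then take a union of intervals over a plausible range of $\rho$.

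In this paper, we ask how large $\rho$ can be and how short an uncertainty interval can be. We assume strong overlap and treat the nuisance fits as black boxes with given mean squared errors. For $\rho\to0$, the nuisance errors in the conditions of MGL can be squared, and no procedure can go further. Confounding therefore removes the freedom to offset a poor outcome fit by a good propensity fit. When the propensity score varies, the data also rule out some values of $\rho$, and we show how the error of the outcome fit limits this. The main result is the lower bound of Theorem 3, which holds around every pair of fits.

This work belongs to the structure-agnostic framework of Balakrishnan et al. (2023). The closest lower bounds are those of Jin and Syrgkanis (2025), who obtain product and squared-error terms for general functionals. Their alternatives need not have an outcome error independent of the covariates, so their bounds do not transfer to the model of MGL. The restriction matters: with stronger norms on the nuisance errors, assumptions on the noise can yield estimators that beat second-order rates (Jin et al., 2025; see also Bonhomme et al., 2026). To our knowledge, no lower bound was available for the present model with black-box fits.

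In parametric normal selection models, it is known that skewness identifies $\rho$, with rate $n^{-1/6}$ near zero (Lee and Chesher, 1986; Rotnitzky et al., 2000). Song (2026) gives uniform bounds for that model in fixed dimension. Here the error law and both nuisance functions are unknown. Ma et al. (2026) study optimal interval lengths under a different, contamination-type model of missingness, and we use their length criterion.

Section 2 gives the estimators and the bounds, Section 3 illustrates the rates, and Section 4 discusses their scope. The theorems are proved in the Appendix.

## 2 Theory and method

We observe $n$ independent copies of $(X,T,TY)$, where $T$ is a binary treatment and $Y=Y(1)$ when $T=1$. The target is $\tau=E(Y(1))$. We write $E_n$ for the sample mean and $E_{n_t}$ for the mean over treated units. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\lambda=\phi/\Phi$. The sensitivity model is that of MGL.

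**Assumption 1.** $Y(1)=f(X)+\rho\sigma\eta+\epsilon$ and $T=\mathbf 1(g(X)+\eta>0)$. Here $X,\eta,\epsilon$ are independent, $\eta\sim\mathcal N(0,1)$, $E(\epsilon)=0$ and $E(\epsilon^2)=\sigma^2(1-\rho^2)$.

Put $e=\Phi(g)$ and $m(X)=E(Y\mid X,T=1)$. Then $m=f+\rho\sigma\lambda(g)$, so
$$\tau=E(m(X))-\rho\sigma E(\lambda(g(X))).\tag{1}$$
The fits $\hat m$ and $\hat g$ are treated as fixed functions, as when they come from an independent sample. (MGL do not split the sample.) Let $\hat e=\Phi(\hat g)$.

**Assumption 2.** The vector $X$ has a given law without atoms, $|\hat g|\le G-1$, $|g|\le G$ and $1/2\le\sigma\le2$. The fourth moments of $\epsilon$, $\hat m(X)$ and $(m-\hat m)(X)$ are at most $M$. Moreover,
$$E[(m-\hat m)^2(X)]\le\delta_m^2,\qquad E[(g-\hat g)^2(X)]\le\delta_g^2 .$$

Let $\mathcal P(\rho)$ be the set of distributions satisfying Assumptions 1 and 2 with correlation $\rho$. Let $I\subset[-1,1]$ be a closed interval of plausible correlations, possibly a single point. We call an interval $\mathcal C$ *valid* if $P(\tau\in\mathcal C)\ge1-\alpha$ for all $P\in\bigcup_{\rho\in I}\mathcal P(\rho)$. Its length at $\rho$ is
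$$L(\mathcal C,\rho)=\inf\Big\{x:\ \sup_{P\in\mathcal P(\rho)}P(|\mathcal C|>x)\le\alpha\Big\}.$$

Throughout, $0<\alpha\le1/4$, $G\ge2$, and $M$ exceeds an absolute constant. We take $n^{-1/2}\le\delta_m\le\delta_0$ and $0\le\delta_g\le\delta_0$, where $\delta_0$ is a small constant. All constants depend only on $\alpha,G,M$, and on $s_0$ and $k$ when Assumptions 3 and 4 below are used. Everything else, including the dimension of $X$, may vary with $n$. Define
$$\ell(\rho)=n^{-1/2}+\delta_m\delta_g+|\rho|(\delta_m^2+\delta_g^2),\qquad h=n^{-1/2}+\delta_m^2 .$$

We first apply the standard one-step correction to the bias estimator of MGL. For a smooth function $F$, let
$$F^\dagger=F(\hat g(X))+\frac{F'(\hat g(X))}{\phi(\hat g(X))}\{T-\hat e(X)\}.$$
Put $R=Y-\hat m(X)$, $K=(\Phi\lambda')^\dagger$ and $\hat\tau_{\rm AIPW}=E_n[TR/\hat e+\hat m]$. For a candidate correlation $r$, let $\hat\sigma^2(r)$ be the projection of $E_n[TR^2]/E_n[T+r^2K]$ onto $[1/4,4]$, and set
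$$\tilde\tau(r)=\hat\tau_{\rm AIPW}-r\hat\sigma(r)E_n[\lambda^\dagger].$$
Undefined ratios are set to zero. For $I'\subset I$, let $\mathcal U(I')$ be the convex hull of the intervals $\tilde\tau(r)\pm C_1\ell(r)$, $r\in I'$, where $C_1$ is a large constant.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*a. The interval $\mathcal U(I)$ is valid, and $L(\mathcal U(I),\rho)\le C\{\ell(\rho)+|I|\}$ for all $\rho\in I$.*

*b. Suppose that $\rho,\delta_m,\delta_g\to0$ and $\sqrt n\{\delta_m\delta_g+|\rho|(\delta_m^2+\delta_g^2)\}\to0$. Then $\sqrt n\,\hat V^{-1/2}(\tilde\tau(\rho)-\tau)\to_d\mathcal N(0,1)$ uniformly over $\mathcal P(\rho)$, where $\hat V=E_n[TR^2/\hat e^2]+E_n[(\hat m-\hat\tau_{\rm AIPW})^2]$.*

Part b is the conclusion of MGL with squared nuisance errors in the conditions. The union in part a can be shortened, because the variance and skewness of the treated outcomes change with the propensity score.

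**Assumption 3.** The variables $w_1=\lambda'(\hat g(X))$ and $w_2=\lambda''(\hat g(X))$ have variances at least $s_0>0$.

This holds, for example, if $\hat g(X)$ has a fixed continuous distribution. Let $\bar w_j=w_j-E_{n_t}[w_j]$. For a small constant $t_0>0$, define
$$\hat S_2=\frac{E_n[\bar w_1TR^2]}{E_n[\bar w_1K]},\qquad 
\hat S_3=t_0E_{n_t}[\bar w_2R]-\operatorname{Im}\frac{E_{n_t}[\bar w_2e^{it_0R}]}{E_{n_t}[e^{it_0R}]}.$$
The first statistic estimates $\rho^2\sigma^2$. The second detects the sign of $\rho$. Unlike an empirical third moment, it needs no rate for the third moment of $m-\hat m$. Let $\hat I$ consist of the $r\in I$ that satisfy both
$$|r^2\hat\sigma^2(r)-\hat S_2|\le C_1(h+r^2\delta_g^2)\tag{2}$$
and
$$r\hat S_3>0\quad\text{or}\quad |r|^3\le C_1h.\tag{3}$$

To describe the correlations that cannot be ruled out, let $\mathcal R_a(\rho)$ be the set of $r\in I$ such that

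- $|r^2-\rho^2|\le a(h+\rho^2\delta_g^2)$, and
- either $r\rho\ge0$ or $|\rho|^3\le ah$.

Put $\omega_a(\rho)=\sup\{|r-\rho|:r\in\mathcal R_a(\rho)\}$.

**Theorem 2.** *Under Assumptions 1–3, the interval $\mathcal U(\hat I)$ is valid, and for all $\rho\in I$,*
$$L(\mathcal U(\hat I),\rho)\le C\{\ell(\rho)+\omega_C(\rho)\}.$$

The converse uses one further condition.

**Assumption 4.** $|\rho|^k\delta_g^2\le kh$ for some fixed integer $k\ge2$.

It holds if $\delta_g\le\delta_m+n^{-1/4}$. It also holds, for any nuisance errors, if $|\rho|\le n^{-a}$ for a fixed $a>0$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $\rho\in I\subset[-1/2,1/2]$. Let $\mathcal C$ be any valid interval. It may depend on $\hat m,\hat g,\delta_m,\delta_g$ and the law of $X$.*

*a. Under Assumption 4, $L(\mathcal C,\rho)\ge c\{\ell(\rho)+\omega_c(\rho)\}$.*

*b. If $\hat g$ is constant, then $L(\mathcal C,\rho)\ge c\{\ell(\rho)+|I|\}$, without Assumption 4.*

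Part a matches Theorem 2 at each true $\rho$, up to the constants outside and inside $\omega$. Part b matches Theorem 1a. Since the models are nested, part a can always be applied after reducing $\delta_g$ or $I$.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $I=\{\rho\}$ and $|\rho|\le1/2$. Suppose that $\rho\to0$, or that $\hat g$ is constant, or that Assumption 4 holds. Valid intervals of length $O(n^{-1/2})$ exist if and only if*
$$\delta_m\delta_g+|\rho|(\delta_m^2+\delta_g^2)=O(n^{-1/2}).$$

**Proof.** Only necessity for $\rho\to0$ is not immediate, and we may assume $\rho\ne0$. Apply Theorem 3a with $k=2$ and with $\delta_g$ reduced to $\min(\delta_g,h^{1/2}/|\rho|)$. Length $O(n^{-1/2})$ forces $\min(|\rho|\delta_g^2,h/|\rho|)=O(n^{-1/2})$. Since $\sqrt n\,h/|\rho|\to\infty$, the reduction eventually leaves $\delta_g$ unchanged. The full bound then applies. ∎

**Corollary 2.** *Let Assumptions 1–3 hold, with $\delta_g\le\delta_m+n^{-1/4}$. For $0\le\bar\rho\le1$,*
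$$\inf_{\mathcal C\text{ valid}}\ \sup_{\rho\in I}L(\mathcal C,\rho)\asymp n^{-1/2}+\delta_m\delta_g+
\begin{cases}\min(\bar\rho,\ n^{-1/6}+\delta_m^{2/3}),& I=[-\bar\rho,\bar\rho],\\ \min(\bar\rho,\ n^{-1/4}+\delta_m),& I=[0,\bar\rho].\end{cases}$$
*For $I=[-1,1]$, the optimal length at $\rho$ is attained by $\mathcal U(\hat I)$ and has order*
$$\begin{cases}h^{1/2},&|\rho|\le h^{1/2},\\ |\rho|,&h^{1/2}\le|\rho|\le ch^{1/3},\\ h/|\rho|,&Ch^{1/3}\le|\rho|\le1/2.\end{cases}$$

**Proof.** Here $\delta_g^2\le2h$, so $\ell(\rho)\le\ell(0)+3|\rho|h\le Ch$. Let $r\in\mathcal R_C(\rho)$. If $r\rho\ge0$, then $|r-\rho|\le C\min(h^{1/2},h/|\rho|)$. If $r\rho<0$, then $|\rho|^3\le Ch$ and $|r-\rho|\le2|\rho|+Ch^{1/2}$. Theorem 2 gives the upper bounds. For the lower bounds, apply Theorem 3a on $I\cap[-1/2,1/2]$. Use the points $r$ with $r\rho\ge0$ and $|r^2-\rho^2|\le ch$, and use $r=-\rho$ when $|\rho|^3\le ch$. ∎

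The optimal length is thus largest at an intermediate amount of confounding, $|\rho|\asymp h^{1/3}$. There the data reveal the size of the confounding bias but not its direction.

The least favourable errors in Theorem 3 are not normal. The next theorem shows that the loss of double robustness does not depend on that choice.

**Theorem 4.** *Let $I=\{\rho\}$ with $|\rho|<1$, and suppose that $\hat e\le1/2$. Restrict $\mathcal P(\rho)$ to distributions with $g=\hat g$ and normal $\epsilon$. Every interval valid on this submodel has length at least $c|\rho|\delta_m^2$ on it.*

## 3 Illustration: an accurately fitted propensity score

Let $\delta_g=n^{-1/2}$. Without unobserved confounding, any consistent outcome fit then gives root-$n$ inference. Table 1 shows what changes with confounding. Its last column uses Assumption 3.

**Table 1.** Conditions on $\rho$ and optimal lengths when $\delta_g=n^{-1/2}$.

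| $\delta_m$ | Required by MGL | Necessary and sufficient for root-$n$ length, given $\rho$ | Minimax length for $I=[-1,1]$ |
|---|---|---|---|
| $n^{-1/3}$ | $\rho=o(n^{-1/6})$ | no restriction | $n^{-1/6}$ |
| $n^{-1/5}$ | $\rho=o(n^{-3/10})$ | $\rho=O(n^{-1/10})$ | $n^{-2/15}$ |
| $n^{-1/8}$ | $\rho=o(n^{-3/8})$ | $\rho=O(n^{-1/4})$ | $n^{-1/12}$ |

MGL suggest that a fixed $\rho$ calls for a root-$n$ estimate of the propensity score. Theorem 1a shows that this is not necessary, since $\delta_m,\delta_g=O(n^{-1/4})$ is enough. The last two rows show that it is not sufficient either.

When $\delta_m\le n^{-1/4}$, Corollary 2 also shows that the union over $[-\bar\rho,\bar\rho]$ has minimax order exactly when $\sqrt n\bar\rho^3=O(1)$. The same scale appears in Theorem 3 of MGL, where it comes from the bias of their variance estimator.

## 4 Discussion

With black-box fits and $\rho\to0$, the cost of unobserved confounding for root-$n$ inference is the term $|\rho|(\delta_m^2+\delta_g^2)$. When $\rho$ is unknown, the outcome fit matters much more, entering as $\delta_m^{2/3}$ under the conditions of Corollary 2. The shorter intervals rely on the independence of $\epsilon$ and $X$. They show how much Assumption 1 asserts, and should be trusted only as far as that assumption is. Their constants are not optimised, and we make no claim about their finite sample performance.

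The lower bounds do not cover procedures that use sparsity, smoothness, stronger error norms, or the function classes of the learners (see Gu et al., 2026). Theorem 3 also leaves two cases open. One is $|\rho|>1/2$, where zeros of $\Phi$ in the complex plane can obstruct our construction. The other is a nonconstant $\hat g$ for which Assumption 4 fails.

## 5 Appendix

Write $\kappa=\rho\sigma$, $\Delta=(m-\hat m)(X)$ and $Z=\eta-\lambda(g(X))$. Let $E_1$ and $\operatorname{cov}_1$ be conditional on $T=1$. Among the treated, $R=\Delta+\kappa Z+\epsilon$, with $\epsilon$ independent of $(X,Z)$. For complex $s$,
$$\int_{-g}^\infty e^{sz}\phi(z)\,dz=e^{s^2/2}\Phi(g+s).\tag{4}$$
Hence, given $X$ and $T=1$, the variable $Z$ has mean zero, variance $1+\lambda'(g)$, third moment $\lambda''(g)$ and bounded fourth moment. Also $\lambda'(g)=-\lambda(g)\{g+\lambda(g)\}<0$. Thus $-1+c\le\lambda'\le-c$ on $[-G,G]$.

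### 5.1 Proof of Theorem 1

Consider the AIPW summand, the variables $T,K,\lambda^\dagger,TR,TR^2,Te^{it_0R}$, and their products with $w_1$ and $w_2$. All have bounded variances. By Chebyshev's inequality, there is an event $\mathcal E$ of probability at least $1-\alpha$ on which their sample means are within $Cn^{-1/2}$ of their expectations. We work on $\mathcal E$.

Let $\Psi=T(Y-m)/e+m-E(m)$. Then
$$\hat\tau_{\rm AIPW}-E(m)=E_n[\Psi]+E_n\big[T(Y-m)(1/\hat e-1/e)+\Delta(T/\hat e-1)\big].\tag{5}$$
The last summand has mean $O(\delta_m\delta_g)$ and variance $O(\delta_m^2+\delta_g^2)$.

Taylor's formula gives $E(F^\dagger\mid X)=F(g)+O((g-\hat g)^2)$. Consequently,
$$E_n[\lambda^\dagger]=E(\lambda(g))+O(n^{-1/2}+\delta_g^2),\qquad E_n[K]<0,\qquad E_n[T+K]\ge c .$$
It follows that $\hat\sigma^2(r)$ is a nondecreasing Lipschitz function of $r^2$, and that $\tilde\tau(r)$ is Lipschitz in $r$.

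Put $W=TR^2-\sigma^2T-\kappa^2K$. Since $E(TR^2\mid X)=e\{\Delta^2+\sigma^2+\kappa^2\lambda'(g)\}$,
$$|E_n[W]|+|E_n[w_1W]|\le C(h+\rho^2\delta_g^2).\tag{6}$$
Before projection, the error of $\hat\sigma^2(\rho)$ is $E_n[W]/E_n[T+\rho^2K]$. Therefore
$$|\hat\sigma^2(\rho)-\sigma^2|\le C(h+\rho^2\delta_g^2).\tag{7}$$
The last term of (1) is thus estimated with error at most $C|\rho|(h+\delta_g^2)$. Hence $|\tilde\tau(\rho)-\tau|\le C_1\ell(\rho)$.

Since $\ell$ is also Lipschitz, for every $I'$ containing $\rho$ we have on $\mathcal E$
$$\tau\in\mathcal U(I'),\qquad|\mathcal U(I')|\le C\Big\{\ell(\rho)+\sup_{r\in I'}|r-\rho|\Big\}.\tag{8}$$
This proves part a.

For part b, take any sequence of distributions in $\mathcal P(\rho)$. The bounds above hold eventually for every fixed $\alpha$. With (5), they give $\tilde\tau(\rho)-\tau=E_n[\Psi]+o_P(n^{-1/2})$. We have $E(\Psi^2)\ge c$ and $E(\Psi^4)\le C$. Also $\hat V-E(\Psi^2)=o_P(1)$, by Chebyshev's inequality and $\delta_m,\delta_g\to0$. Lyapunov's theorem completes the proof. ∎

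### 5.2 Proof of Theorem 2

**Step 1. The size of $\rho$.** Since $E_n[\bar w_1T]=0$, we have $\hat S_2-\kappa^2=E_n[\bar w_1W]/E_n[\bar w_1K]$. On $\mathcal E$, the denominator is
$$E[e\,(w_1-E_1w_1)^2]+O(\delta_0)\ge\Phi(-G)s_0/2 .$$
By (6) and (7), the true $\rho$ satisfies (2).

**Step 2. The sign of $\rho$.** Write $t=t_0$, and let $S_3$ be the population version of $\hat S_3$. For small $t$ we have $|E_1e^{itR}|\ge1/2$. The characteristic function of $\epsilon$ therefore cancels from the ratio:
$$S_3=t\operatorname{cov}_1(w_2,\Delta)-\operatorname{Im}\frac{\operatorname{cov}_1(w_2,\psi)}{E_1\psi},\qquad \psi=e^{it\Delta}E(e^{it\kappa Z}\mid X,T=1),$$
and $|E_1\psi|\ge1/2$. Expand both factors of $\psi$ and use $2t^3|\Delta|\kappa^2\le t^2\Delta^2+t^4\kappa^4$. This gives
$$\psi=1+it\Delta-\tfrac12t^2\kappa^2\{1+\lambda'(g)\}-\tfrac i6t^3\kappa^3\lambda''(g)+O(t^2\Delta^2+t^4\kappa^4).$$
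Both $E_1\psi-1$ and $\operatorname{cov}_1(w_2,\psi)$ are $O(t\delta_m+t^2\kappa^2)$. Hence
$$S_3=\tfrac16t^3\kappa^3\operatorname{cov}_1(w_2,\lambda''(g))+O(t^2\delta_m^2+t^4\kappa^4),$$
with constants that do not depend on $t$.

The covariance is at least $cs_0-C\delta_g$, which is bounded away from zero. Since $|\kappa|\le2$, we can fix $t$ so small that the term in $t^4\kappa^4$ is at most half the leading term. Then, on $\mathcal E$,
$$\operatorname{sign}(\rho)\hat S_3\ge c|\rho|^3-Ch .$$
So $\rho$ satisfies (3) when $C_1$ is large, and $\rho\in\hat I$.

**Step 3. The retained set.** Let $r\in\hat I$. Since $\hat\sigma^2\ge1/4$ is nondecreasing in $r^2$, condition (2) at $r$ and at $\rho$ gives
$$\tfrac14|r^2-\rho^2|\le2C_1(h+\rho^2\delta_g^2)+C_1\delta_g^2|r^2-\rho^2|.$$
Take $C_1\delta_0^2\le1/32$. Then $|r^2-\rho^2|\le16C_1(h+\rho^2\delta_g^2)$, and hence $\rho^2\le2r^2+Ch$.

If $r\rho<0$, condition (3) at $r$ and at $\rho$ forces $\min(|r|,|\rho|)^3\le C_1h$. It follows that $|\rho|^3\le Ch$. Thus $\hat I\subset\mathcal R_C(\rho)$, and (8) completes the proof. ∎

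### 5.3 Proof of Theorem 3

The difficulty is that a change in $\rho$, $\sigma$ or $g$ alters the whole shape of the outcome distribution, differently at each $x$, while $\epsilon$ must remain independent of $X$. We absorb this change into the regression error.

The argument borrows four ideas:

- random perturbations on small cells (Robins et al., 2009);
- the confusion of a rough mean with noise (Wang et al., 2008);
- matching characteristic functions on an interval (for example, Cai and Jin, 2010);
- signed Lévy measures (Lindner et al., 2018).

Write $\gamma=\hat g(X)$. A *latent model*, indexed by $j\in\{0,1\}$, has the form
$$T=\mathbf 1(\Gamma_j+\eta>0),\qquad Y(1)=\hat m(X)+A_j+\kappa_j\{\eta-\lambda(\Gamma_j)\}+\epsilon_j .$$
Here $\kappa_j=\rho_j\sigma_j$, and the pair $(A_j,\Gamma_j)$ may be random given $X$. The variables $(X,A_j,\Gamma_j)$, $\eta$ and $\epsilon_j$ are independent, and $\epsilon_j$ is centred with variance $\sigma_j^2-\kappa_j^2$. Let $\Pi_j$ be the law of $(X,T,TY)$, and let $\tau_j=E[\hat m+A_j-\kappa_j\lambda(\Gamma_j)]$.

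Call the model *admissible* if $\rho_j\in I$, $\sigma_j\in[1/2,2]$, $|\Gamma_j|\le G$, $E\epsilon_j^4\le M$, and
$$EA_j^2\le\delta_m^2/2,\qquad E(\Gamma_j-\gamma)^2\le\delta_g^2/2,\qquad EA_j^4\le M/2,\qquad EA_j^8<\infty .$$

**Lemma 1.** *If two admissible latent models satisfy $\operatorname{TV}(\Pi_0^n,\Pi_1^n)\le\alpha/2$, then every valid interval has $L(\mathcal C,\rho_0)\ge|\tau_1-\tau_0|/2$.*

**Proof.** Represent $(A_j,\Gamma_j)$ as a measurable function of $(X,U)$, with $U$ an independent uniform variable. Partition the covariate space into $N$ cells of equal probability. Draw one uniform variable per cell, and let $U(x)$ be the one for the cell of $x$. For each draw, the functions
$$m(x)=\hat m(x)+A_j(x,U(x)),\qquad g(x)=\Gamma_j(x,U(x)),\qquad f=m-\kappa_j\lambda(g)$$
define a distribution satisfying Assumption 1 with $(\rho_j,\sigma_j,\epsilon_j)$.

For any square integrable $F$, the integral $\int F(x,U(x))\,dP_X$ has mean $EF(X,U)$ and variance at most $EF^2(X,U)/N$. Let $d=|\tau_1-\tau_0|>0$, and let $N\to\infty$ with $n$ fixed. With probability tending to one, the drawn distribution belongs to $\mathcal P(\rho_j)$ and has $|\tau-\tau_j|<d/4$.

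The $n$ observations fall in distinct cells with probability at least $1-n^2/N$. So the law of the sample, averaged over the draws, tends to $\Pi_j^n$ in total variation. Validity now gives $\Pi_j^n\{\operatorname{dist}(\tau_j,\mathcal C)<d/4\}\ge1-\alpha$ for both $j$. Thus
$$\Pi_0^n(|\mathcal C|>d/2)\ge1-5\alpha/2>\alpha .$$
For large $N$, some drawn $P\in\mathcal P(\rho_0)$ therefore has $P(|\mathcal C|>d/2)>\alpha$. ∎

**Lemma 2.** *Let $g,u$ be real. If $g\le0$ or $|u|\le2$, then $\Phi(g+iu)\ne0$.*

**Proof.** By conjugation, assume $u>0$. By (4), $\Phi(g+iu)$ is a nonzero multiple of $\int_0^\infty e^{iux}\phi(x-g)\,dx$. If $g\le0$, the function $\phi(x-g)$ is strictly decreasing on $x>0$, so this integral has positive imaginary part.

For $g>0$ and $u\le2$, use
$$\operatorname{Re}\Phi(g+iu)=\Phi(g)+\phi(g)\int_0^ue^{s^2/2}\sin(gs)\,ds .$$
If $g\le\pi/2$, the integrand is nonnegative. Otherwise the right side is at least $\Phi(\pi/2)-\phi(\pi/2)(e^2-1)>0.94-0.75>0$. ∎

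**Lemma 3.** *There is a symmetric variable $\zeta$ with variance $v<0.7$ whose characteristic function vanishes outside $[-3.8,3.8]$ and whose density satisfies $p_\zeta(y)\asymp(1+|y|)^{-8}$.*

**Proof.** Over real $\beta\in C_c^\infty(-1.9,1.9)$, the infimum of $\int\beta'^2/\int\beta^2$ is $(\pi/3.8)^2<0.69$. Choose $\beta$ with ratio below $0.69$. The squared modulus of its Fourier transform, normalised, is a symmetric Schwartz density. Its variance is that ratio, and its characteristic function has the required support.

Convolve this density with one proportional to $(1+|y|/s)^{-8}$, with $s$ so small that the added variance is below $0.01$. The tail bounds follow from
$$(1+|z|)^{-8}\le\frac{(1+|y-z|)^{-8}}{(1+|y|)^{-8}}\le(1+|z|)^8.\qquad∎$$

Now define
$$Q(g,u)=e^{-iu\lambda(g)}\Phi(g+iu)=\sum_{l\ge0}q_l(g)(iu)^l .$$
Then $q_0=\Phi$, $q_1=0$ and $q_2=\Phi\lambda'/2<0$. By Lemma 2 and compactness, there is an open complex rectangle $\Omega$, with $[-4,4]\subset\Omega\subset\{|t|\le5\}$, such that $|Q(g,\kappa t)|\ge c$ whenever $t\in\Omega$, $|g|\le G$ and $|\kappa|\le1/2$. Put
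$$H_j(t)=e^{-\sigma_j^2t^2/2}E\big[e^{itA_j}Q(\Gamma_j,\kappa_jt)\mid X\big].$$
By (4), this equals $E(Te^{itR}\mid X)$ when $\epsilon_j$ is normal.

The next lemma is the key step. It shows that a discrepancy of order $h$ between $H_0$ and $H_1$ can be hidden, although $h$ may be much larger than $n^{-1/2}$.

**Lemma 4.** *There is a constant $a_0>0$ with the following property. Let $\rho_j\in I\subset[-1/2,1/2]$ and $\sigma_j\in[0.97,1]$. Suppose that, for every value of $X$,*
$$|A_j|\le a_0\delta_m,\qquad|\Gamma_j|\le G,\qquad E\{(\Gamma_j-\gamma)^2\mid X\}\le a_0\delta_g^2,\qquad H_0(0)=H_1(0).$$
*Suppose also that one of the following holds:*

*(i) $|H_1'(0)-H_0'(0)|\le a_0n^{-1/2}$ and $\sup_\Omega|H_1-H_0|\le a_0h$, for every value of $X$.*

*(ii) $H_0$ and $H_1$ do not depend on $X$, their first two derivatives agree at zero, and $\sup_\Omega|H_1-H_0|\le a_0$.*

*Then every valid interval has $L(\mathcal C,\rho_0)\ge|\tau_1-\tau_0|/2$.*

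**Proof.** On $\Omega$ we have $H_0(t)=e^{-\sigma_0^2t^2/2}Q(\gamma,\kappa_0t)+O(a_0^{1/2})$, so $|H_0|\ge c$. The principal logarithm $D=\log(H_1/H_0)$ is therefore analytic on $\Omega$. It satisfies $D(0)=0$ and $|D|\le C|H_1-H_0|$.

Write $\|\nu\|_*=\int(1+|y|)^8|\nu(y)|\,dy$. Fix a smooth even cutoff $\vartheta$ equal to one on $[-3.8,3.8]$ and zero outside $[-4,4]$. Let $F$ be analytic on $\Omega$, with $F(-t)=\overline{F(t)}$ for real $t$. Cauchy's estimates and ten integrations by parts give a real function $\nu_F$ with
$$\vartheta(t)F(t)=\int e^{ity}\nu_F(y)\,dy,\qquad\|\nu_F\|_*\le C\sup_\Omega|F|.\tag{9}$$
Let $J^+$ and $J^-$ be centred compound Poisson variables whose Lévy densities are the positive and negative parts of $\nu_F$. Their cumulants of orders 2 to 8 are at most $\|\nu_F\|_*$ in absolute value. If $F(0)=F'(0)=0$, then $\int\nu_F=\int y\,\nu_F=0$, and so
$$\frac{Ee^{itJ^+}}{Ee^{itJ^-}}=\exp\int(e^{ity}-1-ity)\nu_F(y)\,dy=e^{F(t)},\qquad|t|\le3.8.\tag{10}$$

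*Case (i).* Split $D=D_1+D_2$, where $D_1(t)=(\delta_m^2/h)\{D(t)-tD'(0)\}$. Then
$$\sup_\Omega|D_1|\le Ca_0\delta_m^2,\qquad\sup_\Omega|D_2|\le Ca_0n^{-1/2}.$$
Construct $J^\pm$ from $F=D_1$, independently of all other variables given $X$. Replace $A_0$ by $A_0+J^+$ and $A_1$ by $A_1+J^-$. This leaves $\tau_0$ and $\tau_1$ unchanged.

Let $\epsilon_j$ be $\zeta$ plus an independent centred normal variable of variance $\sigma_j^2-\kappa_j^2-v$. This variance exceeds $0.005$, since $0.97^2\cdot3/4>0.705$. For small $a_0$, both models are admissible.

Given $X$, let $p_j$ be the subdensity of $R$ on $\{T=1\}$ in the modified model $j$. The Fourier transforms of $p_0$ and $p_1$ are
$$E(e^{it\zeta})\,e^{vt^2/2}H_0(t)\,Ee^{itJ^+}\qquad\text{and}\qquad E(e^{it\zeta})\,e^{vt^2/2}H_1(t)\,Ee^{itJ^-}.$$
Both vanish outside $[-3.8,3.8]$. On that interval, (10) shows that the second is $e^{D_2}$ times the first. Hence $p_1-p_0=p_0*\nu$, where $\nu$ is given by (9) with $F=e^{D_2}-1$.

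By Lemma 3, $p_\zeta(y-z)\le C(1+|z|)^8p_\zeta(y)$. The same inequality holds for $p_0$, which is the convolution of $p_\zeta$ with a positive measure. Therefore
$$|p_1-p_0|\le C\|\nu\|_*\,p_0\le Ca_0n^{-1/2}p_0 .$$
The conditional probabilities of $T=0$ agree because $H_0(0)=H_1(0)$. Thus $\chi^2(\Pi_1,\Pi_0)\le Ca_0^2/n$, and $\chi^2(\Pi_1^n,\Pi_0^n)\le e^{Ca_0^2}-1$. For small $a_0$, Lemma 1 applies.

*Case (ii).* Construct $J^\pm$ from $F=D$. Their laws do not depend on $X$. Since $D''(0)=0$, they have a common variance $v'\le Ca_0$. Leave $A_0$ and $A_1$ unchanged. Let $\epsilon_0$ and $\epsilon_1$ be $\zeta+J^+$ and $\zeta+J^-$, each plus a centred normal variable of variance $\sigma_j^2-\kappa_j^2-v-v'>0$, with all summands independent. Both models are admissible, and (10) gives $\Pi_0=\Pi_1$. Lemma 1 applies. ∎

We now obtain each term of the theorem from Lemma 4. Write $L=L(\mathcal C,\rho)$, and let $b>0$ be a sufficiently small constant. Unless stated otherwise, $\rho_j=\rho$, $\sigma_j=1$, $A_j=0$ and $\Gamma_j=\gamma$. When $A_j=0$, we have $H_j'(0)=0$ because $q_1=0$. Steps 1–5 use case (i).

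**Step 1. The term $n^{-1/2}$.** Take $A_1=bn^{-1/2}$. Then $H_1-H_0$ and its derivative at zero are $O(bn^{-1/2})$, and $\tau_1-\tau_0=bn^{-1/2}$.

**Step 2. The term $|\rho|\delta_m^2$.** Take $\sigma_1=1-b\delta_m^2$. Then $\sup_\Omega|H_1-H_0|\le Cb\delta_m^2$, and $|\tau_1-\tau_0|\ge b\lambda(G)|\rho|\delta_m^2$.

**Step 3. The term $|\rho|\delta_g^2$.** As $g\to-\infty$, each $q_l(g)$ tends to zero, while $\lambda(g)\to\infty$. By analyticity, $\lambda$ is not in the span of $1,q_0,\dots,q_{k-1}$ on $[-G,G]$. So some finitely supported signed measure on $[-G,G]$ annihilates these functions but not $\lambda$. Normalising its positive and negative parts gives probability measures $\mu_0,\mu_1$ with
$$\int q_l\,d\mu_0=\int q_l\,d\mu_1\quad(l<k),\qquad\int\lambda\,d\mu_0\ne\int\lambda\,d\mu_1 .$$
Let $\Gamma_j$ be drawn from $\mu_j$ with probability $p=b\delta_g^2$, and equal $\gamma$ otherwise. By Assumption 4, on $\Omega$,
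$$|H_1-H_0|=p\,\Big|e^{-t^2/2}\int Q(g,\rho t)\,d(\mu_1-\mu_0)(g)\Big|\le Cp|\rho|^k\le Cbh .$$
Also $|\tau_1-\tau_0|\ge cb|\rho|\delta_g^2$.

**Step 4. The term $\delta_m\delta_g$.** If $\delta_m<|\rho|\delta_g$, Step 3 suffices. Otherwise, let $S$ be a uniform random sign, and set
$$\Gamma_0=\Gamma_1=\Gamma=\gamma+b\delta_gS,\qquad\bar s=\frac{E(S\Phi(\Gamma)\mid X)}{E(\Phi(\Gamma)\mid X)},\qquad A_1=b\delta_m(S-\bar s).$$
Here $\bar s\asymp b\delta_g$. The function $F(u)=E\{A_1Q(\Gamma,u)\mid X\}$ vanishes at zero and is $O(b^2\delta_m\delta_g)$ on $|u|\le3$. Hence $H_1'(0)=0$. By Schwarz's lemma, on $\Omega$,
$$|H_1-H_0|\le C|F(\rho t)|+Cb^2\delta_m^2\le Cb^2(|\rho|\delta_m\delta_g+\delta_m^2)\le Cb^2h .$$
Finally, $|\tau_1-\tau_0|=b\delta_mE(\bar s)\ge cb^2\delta_m\delta_g$.

**Step 5. The term $\omega$.** Let $r\in\mathcal R_b(\rho)$. We show that $L\ge c|r-\rho|$, in three cases.

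*First case: $\rho^2\delta_g^2\le h$.* Then $|r^2-\rho^2|\le2bh$. If $r\rho\ge0$, we have $|r^l-\rho^l|\le l|r^2-\rho^2|$ for $l\ge2$. If $r\rho<0$, we have $|\rho|^3\le bh$ and hence $|r|^3\le Cbh$. Either way, $|r^l-\rho^l|\le Clbh$ for all $l\ge2$. Take $\rho_1=r$. Since $Q$ is entire in $u$,
$$\sup_\Omega|H_1-H_0|\le C\sum_{l\ge2}|q_l(\gamma)|\,5^l\,|r^l-\rho^l|\le Cbh .$$
Also $|\tau_1-\tau_0|\ge\lambda(G)|r-\rho|$.

*Second case: $\rho^2\delta_g^2>h$ and $r\rho\ge0$.* Then $|r-\rho|\le|r^2-\rho^2|/|\rho|\le2b|\rho|\delta_g^2$, and Step 3 suffices.

*Third case: $\rho^2\delta_g^2>h$ and $r\rho<0$.* Put $z=r^2/\rho^2-1$. Then $|z|\le2b\delta_g^2$ and $|r|^3+|\rho|^3\le Cbh$.

The function $q_2$ is nonzero and tends to zero at both infinities, so it is not in the span of $1$ and $q_0$. As in Step 3, there are fixed probability measures $\mu_0,\mu_1$ on $[-G,G]$ with equal integrals of $q_0$ and with $d=\int q_2\,d(\mu_1-\mu_0)\neq0$. Label them so that $zd\ge0$.

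Take $\rho_1=r$, and define $\Gamma_j$ as in Step 3, now with
$$p=\frac{-z\,q_2(\gamma)}{d+z\{\int q_2\,d\mu_1-q_2(\gamma)\}}\in[0,Cb\delta_g^2].$$
This choice gives $r^2E\{q_2(\Gamma_1)\mid X\}=\rho^2E\{q_2(\Gamma_0)\mid X\}$. The terms of orders 0, 1 and 2 in the series for $Q$ therefore cancel from $H_1-H_0$, and
$$\sup_\Omega|H_1-H_0|\le C(|r|^3+|\rho|^3)\le Cbh .$$
The two confounding biases have opposite signs, so $|\tau_1-\tau_0|\ge\lambda(G)|r-\rho|$. Steps 1–5 prove part a.

**Step 6. Constant $\hat g$.** Among Steps 1–4, Assumption 4 entered only through Step 3. When $\gamma$ is constant, repeat that step with $k=3$ and case (ii) of Lemma 4. This gives $L\ge c\ell(\rho)$ without Assumption 4.

Next choose $\rho_1=r\in I$ with $|r-\rho|=b|I|$. Put $\sigma_0=0.985$, and define $\sigma_1$ by
$$\sigma_1^2\{1+r^2\lambda'(\gamma)\}=\sigma_0^2\{1+\rho^2\lambda'(\gamma)\}.$$
Then $\sigma_1\in[0.97,1]$, $H_1''(0)=H_0''(0)$ and $\sup_\Omega|H_1-H_0|\le Cb$. So case (ii) applies. The function $r\mapsto r\{1+r^2\lambda'(\gamma)\}^{-1/2}$ has derivative at least one. Hence $|\tau_1-\tau_0|=\lambda(\gamma)|\kappa_1-\kappa_0|\ge cb|I|$, which proves part b. ∎

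### 5.4 Proof of Theorem 4

Here $\gamma\in[-G,0]$, and all bounds are uniform in $\gamma$. Let
$$\chi(u)=\int_0^\infty e^{iux}\phi(x-\gamma)\,dx .$$
This is proportional to the characteristic function of $\eta+\gamma$ given $X$ and $T=1$. By Lemma 2, it has no real zeros. Integration by parts gives
$$\chi_1(u):=u\chi(u)=i\phi(\gamma)+i\int_0^\infty e^{iux}\phi'(x-\gamma)\,dx .$$
As $|u|\to\infty$, we have $\chi_1(u)\to i\phi(\gamma)$. Every derivative of $\chi_1$ is $O(u^{-2})$, by two further integrations by parts. Hence
$$B(u)=1+\frac{u\chi'(u)}{\chi(u)}=\frac{u\chi_1'(u)}{\chi_1(u)}$$
is smooth, and $B$ and each of its derivatives are $O(1/|u|)$. By Plancherel's theorem and the Cauchy–Schwarz inequality, $B(u)=\int e^{iuy}\nu(y)\,dy$ for a real $\nu$ with $\|\nu\|_*\le C$. Also $\int\nu=B(0)=1$.

Take $\sigma_0=1$ and $\sigma_1=1+b\delta_m^2$. Integrating $\partial_s\log\chi(su)=\{B(su)-1\}/s$ gives
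$$\frac{\chi(\sigma_1u)}{\chi(u)}=\exp\int(e^{iuy}-1)\tilde\nu(y)\,dy,\qquad\tilde\nu(y)=\int_1^{\sigma_1}\nu(y/s)\,\frac{ds}{s^2},$$
with $\|\tilde\nu\|_*\le Cb\delta_m^2$.

Let $J^\pm$ be centred compound Poisson variables built from the positive and negative parts of $\tilde\nu$, independent of the other variables given $X$. Given $X$ and $T=1$, the variables $Z+J^+$ and $\sigma_1Z+J^-$ then have the same law up to a shift. The shift is zero because both are centred.

Let $W'$ be an independent $\mathcal N(0,(\sigma_1^2-1)(1-\rho^2))$ variable, and set
$$A_0=\rho J^++W',\qquad A_1=\rho J^-,\qquad\Gamma_j=\gamma,\qquad\rho_j=\rho,\qquad\epsilon_j\sim\mathcal N(0,\sigma_j^2(1-\rho^2)).$$
For small $b$, these latent models are admissible. They satisfy $\Pi_0=\Pi_1$ and $|\tau_1-\tau_0|\ge b\lambda(G)|\rho|\delta_m^2$. The distributions built from them in Lemma 1 have $g=\hat g$ and normal errors, so that lemma applies within the submodel. ∎
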